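\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathcal F_\beta}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\etahat}{\widehat\eta}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large\bf How many points per curve are needed\\ in nonparametric regression?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a H\"older regression function of a Gaussian curve with unknown covariance, we find the minimax rate when each of $n$ curves is recorded at $p$ points. For Brownian curves and Lipschitz regression, the squared risk has order $(\log n)^{-3}+p^{-2}$ on a common grid and $(\log n)^{-3}+p^{-3}$ when every curve has its own random times. Measurement noise adds $(p\log n)^{-1}$. Thus, without measurement noise, of the order of $\log n$ random points per curve give the rate of the whole trajectories, and no design, even a sequential one, does so with fewer.
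\end{abstract}

\section{Introduction}

Most of the theory of nonparametric functional regression is written for the \emph{full model}, in which the covariates are entire trajectories \cite{FV}. A dataset, however, holds finitely many values of each curve. Forzani, Fraiman and Llop \cite{FFL} connect the two situations. They show that kernel and nearest neighbor estimators keep their consistency and their rates if the distances between sampled curves are close enough to the true ones. These conditions are sufficient, concern particular estimators, and are checked by reconstructing each trajectory.

In the full model, lower bounds for the pointwise risk are given in \cite{Mas}, and rates under entropy conditions in \cite{Meister}. The integrated risk for a Lipschitz function of a Gaussian covariate is studied in \cite{AGM,AGM2,AMP}, and its exact order for polynomially decaying eigenvalues was recently found by Liu \cite{Liu}. For sampled curves, Cai and Yuan \cite{CY} showed that a common grid and independent random times give different minimax rates for the mean, and \cite{ZYZ,YY} obtain sharp results for linear regression. These last problems involve only the first two moments of the curves, which can be estimated by pooling subjects. A general regression function depends on all the values of a curve jointly, and it is not clear that pooling can help. This suggests the following question:
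\begin{itemize}
\item What is the smallest number of points per curve with which some estimator attains the optimal rate of the full model, and where should they be placed?
\end{itemize}

We answer it, up to constants and for all $n$ and $p$, for a class of Gaussian processes containing Brownian motion, its integrals and the Ornstein--Uhlenbeck process. The reconstruction error turns out not to be the relevant quantity. A Brownian path is recovered from $p$ points with squared error of order $p^{-1}$. The price of sampling for a Lipschitz regression function is $p^{-2}$ on a common grid, and only $p^{-3}$ with independent times. We also exhibit a process, with eigenvalues of the same order, for which one point per curve is as good as the whole curve.

Section \ref{full} describes the full model and gives an approximation result for it. Section \ref{sampled} defines the estimator and states the upper and lower bounds (Theorems \ref{upper} and \ref{lower}). Section \ref{cases} treats examples. All proofs are in Appendices A and B.

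\section{Results for fully observed curves}\label{full}

Let $\|\cdot\|$ and $\ip\cdot\cdot$ be the norm and inner product of $L^2[0,1]$. Let $(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, be independent copies of a pair $(X,Y)$ with
\[
Y=\eta(X)+\varepsilon,\qquad \E(\varepsilon|X)=0,\qquad \E(\varepsilon^2|X)\le1 .
\]
We write $\mu$ for the law of $X$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The risk of an estimator is $\E\|\etahat-\eta\|_\mu^2$. Fix $s>1/2$, $A\ge1$ and $0<\beta\le1$, let $H^s$ be the Sobolev space on $[0,1]$, and consider the following assumptions.
{\it
\begin{enumerate}
\item[F)] $\eta$ belongs to the class $\F$ of functions $L^2[0,1]\to[-1,1]$ such that $|\eta(x)-\eta(y)|\le\|x-y\|^\beta$.
\item[G1)] $\mu$ is a centered Gaussian measure on $C[0,1]$, and every $h$ in its Cameron--Martin space $\HH$ satisfies $\|h\|_{H^s}\le A\|h\|_\HH$.
\item[G2)] For every $N\ge1$ there are $\phi_1,\dots,\phi_N\in L^2[0,1]$ such that
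\begin{enumerate}
\item[(G2.1)] the variables $\ip{\phi_j}X$ are independent standard normal, and $\|\sum_ja_j\phi_j\|\le AN^s|a|$ for $a\in\mathbb R^N$;
\item[(G2.2)] each $X(t)$ is correlated with at most one of these variables.
\end{enumerate}
\end{enumerate}}
Upper bounds use only G1, which implies that the covariance eigenvalues are at most of order $j^{-2s}$. Lower bounds use G2. Its first part says that the eigenvalues are at least of that order, and its second part that the corresponding fluctuations are local in time.

For $\beta=1$ and a known Gaussian law with eigenvalues of order $j^{-2s}$, the minimax risk of the full model has order $(\log n)^{-(2s+1)}$ \cite{Liu}. This is our benchmark. The proofs below do not use it.

Throughout, $c,C,C_1,C_2$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and depend only on $s$, $A$ and the noise level $\tau$ of the next section. Let $\pi$ be either Lebesgue measure or the uniform probability on the grid $t_j=(j-1)/p$, $1\le j\le p$. In the second case $\|x-y\|_\pi$, the distance in $L^2(\pi)$, is the discretization pseudometric $d_p$ of \cite{FFL}. For a real \emph{frequency} $\phi\in L^2(\pi)$ put
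\[
\chi_\phi(x)=\exp(\ii\ip\phi x_\pi).
\]
Our first result approximates $\eta$ by trigonometric sums whose coefficients are controlled as in \cite{Barron}. The frequencies have norm of order $m^{s+1/2}$, while the logarithm of the sum of the coefficients is only of order $m$.

\begin{proposition}\label{jackson}
Assume G1 and let $m\ge1$ be an integer, with $m^{2s+1}\le p^{2s}$ if $\pi$ is the grid measure. There is a set $\Phi_m$ of at most $e^{C_1m}$ frequencies with $\|\phi\|_\pi^2\le C_1m^{2s+1}$ such that every $\eta\in\F$ admits complex coefficients satisfying
\[
\sum_{\phi\in\Phi_m}|c_\phi|\le e^{C_1m},\qquad
\Big\|\eta-\sum_{\phi\in\Phi_m}c_\phi\chi_\phi\Big\|_\mu^2\lesssim m^{-\beta(2s+1)} .
\]
\end{proposition}

\section{Results for discretely sampled curves}\label{sampled}

From now on we observe the responses $Y_i$, times $T_{ij}$, and
\[
Z_{ij}=X_i(T_{ij})+\tau\nu_{ij},\qquad 1\le i\le n,\quad 1\le j\le p .
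\]
Here $\tau\ge0$ is fixed, and the $\nu_{ij}$ are independent standard normal variables, independent of the pairs $(X_i,Y_i)$. In the \emph{common design}, $T_{ij}=t_j$ and $\pi$ is the grid measure. In the \emph{independent design}, the $T_{ij}$ are uniform on $[0,1]$, independent of each other and of the pairs and noises, and $\pi$ is Lebesgue measure. Define
\begin{align*}
\rho^{\rm com}_{n,p}&=\frac1{(\log n)^{2s+1}}+\frac1{p^{2s}}+\frac{\tau^2}{p\log n},\\
\rho^{\rm ind}_{n,p}&=\frac1{(\log n)^{2s+1}}+\frac1{p^{2s+1}}+\frac{\tau^2}{p\log n}.
\end{align*}

The difference between the designs comes from the next result. Interpolating a curve gives the phase $\ip\phi X$ with an error of order at most $\|\phi\|p^{-s}$. With random times, $\chi_\phi(X)$ can be estimated almost without bias up to $\|\phi\|\asymp p^{s+1/2}$, where that error may be of order $\sqrt p$. The variance is exponentially large, and it is absorbed by averaging over the curves.

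\begin{proposition}\label{unbiased}
Assume G1, with $s\ge1$ if $\tau>0$. Let $m\ge1$ be an integer, with $p\ge C_2m$ in the independent design. Let $\|\phi\|_\pi^2\le m^{2s+1}$ and $v=\tau^2m^{2s+1}/p$. There is a function $G_\phi$ of one sampled curve $(T_j,Z_j)_{j\le p}$, depending on $\mu$ only through $s$ and $A$, such that
\[
\E\big|\E(G_\phi|X)-\chi_\phi(X)\big|^2\le e^{-2m},\qquad \E|G_\phi|^2\le e^{C_2(m+v)} .
\]
\end{proposition}

We now define the estimator. Let $\rho_{n,p}$ be the quantity corresponding to the design, and let $m=\lfloor(c_0/\rho_{n,p})^{1/(2s+1)}\rfloor$ for a small constant $c_0$. If $m=0$, put $\etahat_{n,p}=0$. Otherwise take a finite subset $\Psi$ of the ball $\{\|\phi\|^2_\pi\le C_1m^{2s+1}\}$ such that, for all $\phi$ in the ball and all $\mu$ satisfying G1,
\begin{equation}\label{net}
\min_{\psi\in\Psi}\|\chi_\phi-\chi_\psi\|_\mu\le e^{-(C_1+1)m},\qquad \log\#\Psi\le e^{Cm}.
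\end{equation}
It exists by Lemma \ref{spectral}. Let $G_\phi^{(i)}$ be the statistic of Proposition \ref{unbiased} for the $i$th curve, with $m$ replaced by $\lceil2C_1+1\rceil m$. Write $[z]=z\ind_{\{|z|\le n^{1/4}\}}$ and
\[
\widehat a(\phi)=\frac1n\sum_{i=1}^n[G^{(i)}_\phi],\qquad \widehat b(\phi)=\frac1n\sum_{i=1}^n[Y_iG^{(i)}_\phi].
\]
As in convex aggregation \cite{JN}, let $\widehat c$ be a measurable minimizer of
\begin{equation}\label{criterion}
\operatorname{Re}\Big(\sum_{\psi,\psi'\in\Psi}c_\psi\overline{c_{\psi'}}\,\widehat a(\psi-\psi')-2\sum_{\psi\in\Psi}c_\psi\widehat b(\psi)\Big)
\end{equation}
subject to $\sum|c_\psi|\le e^{C_1m}$, and put $\etahat_{n,p}=\operatorname{Re}\sum\widehat c_\psi\chi_\psi$.

\begin{thm}\label{upper}
Assume F and G1, with $s\ge1$ if $\tau>0$. In both designs, for all $n\ge2$ and $p\ge1$,
\[
\E\|\etahat_{n,p}-\eta\|_\mu^2\lesssim\rho_{n,p}^{\,\beta}.
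\]
\end{thm}

We call a design \emph{sequential} if the measurements, $p$ on each curve, are taken one after another, and each curve and time is chosen, possibly at random, in view of all the responses and all earlier measurements. The two designs above are special cases.

\begin{thm}\label{lower}
Assume G1 and G2, and let $\varepsilon$ be standard normal and independent of $X$. Let $\etahat$ be any estimator, possibly depending on $\mu$.
\begin{enumerate}[(a)]
\item For every sequential design, $\sup_{\eta\in\F}\E\|\etahat-\eta\|_\mu^2\gtrsim(\rho^{\rm ind}_{n,p})^\beta$.
\item If all curves are recorded at the same $p$ fixed points, equally spaced or not, then $\sup_{\eta\in\F}\E\|\etahat-\eta\|_\mu^2\gtrsim(\rho^{\rm com}_{n,p})^\beta$.
\end{enumerate}
\end{thm}

Comparing the three terms of each rate answers the question of the Introduction.

\begin{corollary}
Under the assumptions of both theorems, the independent design is rate optimal among all sequential designs. The minimax risk has the order $(\log n)^{-\beta(2s+1)}$ of the full model if and only if
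\begin{enumerate}[(a)]
\item $p\gtrsim\log n$, in the independent design with $\tau=0$;
\item $p\gtrsim(\log n)^{1+1/(2s)}$, in the common design with $\tau=0$;
\item $p\gtrsim(\log n)^{2s}$, in either design with $\tau>0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The middle terms measure a lack of identifiability. In each case the proof gives an $\eta\in\F$ of that size such that $\eta$ and $-\eta$ produce exactly the same law of the data, for every $n$.
\end{remark}

\begin{remark}
Our loss concerns $\eta$ as a function of the whole curve. In the common design $\etahat_{n,p}(x)$ uses only $x(t_1),\dots,x(t_p)$, so for $\tau=0$ we are in the setting of \cite[Section 4.1]{FFL}. To profit from the independent design in prediction, the new curve has to be recorded more finely than the training curves. Indeed, the proof of Theorem \ref{lower}(b) shows that predicting from $p$ fixed points can cost $p^{-2s\beta}$ even when $\eta$ is known.
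\end{remark}

\begin{remark}
The estimator uses $s$, $A$ and $\tau$, but neither $\beta$ nor the covariance. It serves to establish the rate, and we make no claim of computational efficiency.
\end{remark}

\section{Particular cases}\label{cases}

\subsection{Brownian motion and linear differential equations}\label{sde}

Let $s$ be a positive integer and let $L$ be a differential operator of order $s$ with constant coefficients. Let $X$ solve $LX=\dot W$, where $W$ is a Brownian motion, with centered Gaussian (possibly zero) initial values independent of $W$. Then G1 and G2 hold for some $A$. This includes Brownian motion, its iterated integrals, the Ornstein--Uhlenbeck process and the Mat\'ern processes of half-integer index. For $s=\beta=1$ we obtain:
\begin{center}
\begin{tabular}{lll}
Design & Minimax risk & Points needed\\ \hline
independent, $\tau=0$ & $(\log n)^{-3}+p^{-3}$ & $\log n$\\
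common, $\tau=0$ & $(\log n)^{-3}+p^{-2}$ & $(\log n)^{3/2}$\\
independent, $\tau>0$ & $(\log n)^{-3}+p^{-3}+(p\log n)^{-1}$ & $(\log n)^2$\\
common, $\tau>0$ & $(\log n)^{-3}+p^{-2}+(p\log n)^{-1}$ & $(\log n)^2$
\end{tabular}
\end{center}

\subsection{Fractional smoothness}\label{fractional}

Let $s>1/2$ be arbitrary. A centered stationary Gaussian process with spectral density $O((1+u^2)^{-s})$, uniformly in $u$, satisfies G1, which is all that Theorem \ref{upper} asks of $\mu$. Both G1 and G2 hold for $X=\sum_{l,k}2^{-ls}\xi_{lk}\psi_{lk}$, where the $\xi_{lk}$ are independent standard normal and the $\psi_{lk}$ are the elements supported in $[0,1]$ of a Daubechies wavelet basis of regularity greater than $s$.

\subsection{A process for which one point is enough}\label{onepoint}

The rate of the full model is determined by the eigenvalues. The following artificial example shows that the number of points needed is not, so that (G2.2) cannot be omitted.

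\begin{proposition}\label{one}
For every integer $s\ge1$ there is a law $\mu$ satisfying G1 and (G2.1) for which the minimax risk over $\F$, in the independent design with $p=1$ and $\tau=0$, has order $(\log n)^{-\beta(2s+1)}$.
\end{proposition}

\appendix

\section{Proofs of auxiliary results}

We use three standard facts on Gaussian measures \cite{Bogachev}. First, for any orthonormal basis $(h_j)$ of $\HH$, we have $X=\sum\xi_jh_j$ a.s.\ in $C[0,1]$, with independent standard normal $\xi_j$. Second, for a continuous linear functional $\ell$,
\begin{equation}\label{variance}
\E\ell(X)^2=\sup\{\ell(h)^2:\|h\|_\HH\le1\}.
\end{equation}
Third, if $V$ is a centered Gaussian element of a Hilbert space, with largest covariance eigenvalue $\varsigma^2$, Gaussian concentration gives, for $k\ge1$,
\begin{equation}\label{moments}
(\E\|V\|^k)^{1/k}\le(\E\|V\|^2)^{1/2}+C\sqrt k\,\varsigma\lesssim(k\,\E\|V\|^2)^{1/2}.
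\end{equation}

Put $r=\lceil s\rceil$. Divide an interval $I\subset[0,1]$ into $2r-1$ equal parts, and call the $r$ odd-numbered parts its \emph{windows}. Let $|h|_{s,I}$ be the Sobolev--Slobodeckij seminorm of order $s$ on $I$. For a partition into intervals, $\sum_I|h|_{s,I}^2\le\|h\|_{H^s}^2$.

\begin{lemma}\label{interp}
Choose one node in each window of $I$, and let $Qh$ be the polynomial of degree less than $r$ interpolating $h$ at these nodes. The Lagrange basis polynomials are bounded by $C$ on $I$, and
\[
\sup_I|h-Qh|^2\lesssim|I|^{2s-1}|h|_{s,I}^2 .
\]
\end{lemma}

\begin{proof}
By scaling, let $I=[0,1]$. The nodes are $1/(2r-1)$-separated, which gives the first claim. Hence, by the Sobolev embedding, $\sup|h-Qh|\lesssim\|h-P\|_{H^s}$ for every polynomial $P$ of degree less than $r$. The infimum over $P$ is at most $C|h|_{s,I}$ by the Bramble--Hilbert lemma (see \cite{DS} for fractional $s$).
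\end{proof}

Under G1 the map $\HH\to L^2(\pi)$ is compact. Fix an orthonormal basis $(h_j)$ of $\HH$ that is orthogonal in $L^2(\pi)$, with $\lambda_j=\|h_j\|_\pi^2$ nonincreasing. If $\lambda_j>0$, then $\xi_j=\ip{h_j}X_\pi/\lambda_j$.

\begin{lemma}\label{spectral}
Assume G1. Then:
\begin{enumerate}[(a)]
\item $\lambda_j\lesssim j^{-2s}$;
\item for the grid measure, $\|h\|^2\lesssim\|h\|_\pi^2+p^{-2s}\|h\|_\HH^2$;
\item a set $\Psi$ satisfying (\ref{net}) exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $k$ equal cells, with $k\le p$ for the grid measure, and $r$ nodes in each as in Lemma \ref{interp}. Each cell has $\pi$-measure at most $2/k$. Thus $\|h\|_\pi^2\lesssim k^{-2s}\|h\|_\HH^2$ if $h$ vanishes at all the nodes, and $\lambda_{rk+1}\lesssim k^{-2s}$ by the min--max principle. It remains to note that $\lambda_1\lesssim1$, and that $\lambda_j=0$ for $j>p$ in the grid case.

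(b) For $p<2r$ this follows from G1. Otherwise take $\lfloor p/(2r)\rfloor$ equal cells. Every window contains a grid point, and Lemma \ref{interp} with these nodes $u$ gives $\int_Ih^2\lesssim p^{-1}\sum_uh(u)^2+p^{-2s}|h|^2_{s,I}$. Sum over $I$.

(c) Let $P$ be the orthogonal projection of $L^2(\pi)$ onto the step functions on $d$ equal cells. Since $H^s$ embeds in the H\"older space of exponent $a=\min(s-1/2,1/2)$,
\[
|\ip{\phi-P\phi}h_\pi|=|\ip\phi{h-Ph}_\pi|\lesssim\|\phi\|_\pi d^{-a}\|h\|_\HH .
\]
By (\ref{variance}), $\|\chi_\phi-\chi_\psi\|_\mu\lesssim\|\phi\|_\pi d^{-a}+\|P\phi-\psi\|_\pi$. Take $d=\lceil e^{Cm}\rceil$ with $C$ large, and let $\Psi$ be a minimal $ce^{-(C_1+1)m}$-net of the step functions in the ball. Then $\log\#\Psi\lesssim dm$.
\end{proof}

The lower bounds use a partition of $\mathbb R^N$ into exponentially many cells in which a Gaussian point has a fair chance of lying at distance $cN^{-1/2}$ from the boundary. This is the scale of the foams of \cite{KORW}. We also need an exact symmetry, which we get from a Gilbert--Varshamov code. Products of vectors are coordinatewise.

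\begin{lemma}\label{code}
Let $N$ be a positive multiple of $10$ and let $\xi$ be standard normal in $\mathbb R^N$. There are a subgroup $\mathcal C$ of $\{-1,1\}^N$ with $\#\mathcal C\ge2^{N/2}$ and functions $g_\omega\ge0$, $\omega\in\mathcal C$, such that:
\begin{enumerate}[(a)]
\item the sets $V_\omega=\{g_\omega>0\}$ are disjoint, and $\Prob(\xi\in V_\omega)=1/\#\mathcal C$;
\item for every $\sigma:\mathcal C\to\{-1,1\}$, the function $g^\sigma=\sum_\omega\sigma(\omega)g_\omega$ is $2$-Lipschitz and $\Prob(|g^\sigma(\xi)|\ge1/(5\sqrt N))\ge e^{-3/2}$;
\item there is $\sigma_0$ such that, whenever $\#S\le N/10$, the vectors $(\xi_S,g^{\sigma_0}(\xi))$ and $(\xi_S,-g^{\sigma_0}(\xi))$ have the same law, where $\xi_S=(\xi_j)_{j\in S}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Hamming ball of radius $N/10$ in $\mathbb F_2^N$ has at most $2^{0.47N}$ points. A given nonzero vector lies in the kernel of a uniformly random $(N/2)\times N$ matrix with probability $2^{-N/2}$. Hence some kernel $\mathcal C$ has minimum distance greater than $N/10$, and $\#\mathcal C\ge2^{N/2}$. As $\#\mathcal C^\perp\le2^{N/2}$, there is also a vector $z$ at distance greater than $N/10$ from $\mathcal C^\perp$.

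Put $\sigma_0(\omega)=(-1)^{z\cdot\omega}$. If $\#S\le N/10$, then $z\notin\mathcal C^\perp+\mathbb F_2^S$, which is the annihilator of $\{\omega\in\mathcal C:\omega_S=0\}$. So some $\omega\in\mathcal C$ is trivial on $S$ and has $\sigma_0(\omega)=-1$.

Now identify $\mathbb F_2$ with the multiplicative group $\{-1,1\}$ and let
\[
g_\omega(x)=N^{-1/2}\Big(\omega\cdot x-\max_{\omega'\in\mathcal C\setminus\{\omega\}}\omega'\cdot x\Big)_+ .
\]
The $V_\omega$ partition $\mathbb R^N$ up to a null set, and $g_{\omega\omega'}(\omega x)=g_{\omega'}(x)$. This gives (a). It also gives $g^{\sigma_0}(\omega x)=\sigma_0(\omega)g^{\sigma_0}(x)$, which proves (c) because $\omega\xi$ has the law of $\xi$.

The function $g^\sigma$ is continuous and piecewise linear with gradients $\pm(\omega-\omega')/\sqrt N$, so it is $2$-Lipschitz. Since $(\omega-\omega')\cdot\omega\ge N/5$ for $\omega'\ne\omega$, we have $g_\omega\ge1/(5\sqrt N)$ on $V_\omega+\omega/N$. Finally, by Jensen's inequality,
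\[
\sum_\omega\Prob(\xi\in V_\omega+\omega/N)=\sum_\omega\E\big(\ind_{V_\omega}(\xi)e^{-\omega\cdot\xi/N-1/(2N)}\big)\ge\E e^{-|\xi|/\sqrt N-1/2}\ge e^{-3/2}.\qedhere
\]
\end{proof}

\subsubsection*{The examples in Sections \ref{sde} and \ref{fractional}}

In Section \ref{sde}, $X$ is the sum of $L^{-1}\dot W$ and an independent Gaussian element of the finite dimensional kernel of $L$, where $L^{-1}$ denotes the solution with zero initial values. Since $L^{-1}:L^2\to H^s$ is bounded, G1 holds.

For G2 fix $0\ne\psi\in C_c^\infty(0,1)$ and let $\psi_j(t)=a_N\psi(Nt-j+1)$, with $a_N>0$ chosen so that $\|L\psi_j\|=1$. Then $a_N=O(N^{1/2-s})$. The functions $\phi_j=L^*L\psi_j$ have disjoint supports and norms $O(N^s)$. The variables $\ip{\phi_j}X=\int L\psi_j\,dW$ are independent standard normal. Their covariances with $X(t)$ are $L^{-1}L\psi_j(t)=\psi_j(t)$, of which at most one is nonzero.

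For a spectral density $f$, the unit ball of $\HH$ consists of the restrictions of the Fourier transforms of $gf$, with $\int|g|^2f\le1$. As $\int(1+u^2)^s|gf|^2$ is bounded, G1 holds. For the wavelet series, G1 follows from the wavelet characterization of $H^s$. For G2 take $\phi_j=2^{ls}\psi_{lk_j}$, using $N$ wavelets with disjoint supports at a level with $2^l=O(N)$.

\section{Proofs of Propositions \ref{jackson}--\ref{one} and Theorems \ref{upper} and \ref{lower}}

\begin{proof}[Proof of Proposition \ref{jackson}]
Put $\delta=m^{-s-1/2}$ and $\eta^*(x)=\inf_y\{\eta(y)+\delta^{\beta-1}\|x-y\|\}$. This function is $\delta^{\beta-1}$-Lipschitz, $|\eta^*|\le1$, and $0\le\eta-\eta^*\le\sup_{u\ge0}(u^\beta-\delta^{\beta-1}u)\le\delta^\beta$. It is enough to approximate $\eta^*$ within $C\delta^\beta$.

\textbf{(1) Hermite coefficients.} We use a weighted Sobolev bound of the kind in \cite{AGM}. Write $\eta^*(X)=\sum_\alpha a_\alpha H_\alpha(\xi)$ in the orthonormal Hermite basis. By Lemma \ref{spectral}(b) in the grid case, and trivially otherwise, $\|\sum u_jh_j\|^2\lesssim\sum(\lambda_j+\delta^2)u_j^2$. Thus $F_d=\E(\eta^*(X)|\xi_1,\dots,\xi_d)$ satisfies $\sum_j(\partial_jF_d)^2/(\lambda_j+\delta^2)\lesssim\delta^{2\beta-2}$ a.e. Integrating and letting $d\to\infty$,
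\[
\sum_\alpha a_\alpha^2\sum_j\frac{\alpha_j\delta^2}{\lambda_j+\delta^2}\lesssim\delta^{2\beta}.
\]
Let $w(\alpha)=\delta^2\sum_{j:\alpha_j>0}\alpha_j/\lambda_j\in[0,\infty]$. The inner sum above is at least $w(\alpha)/2$ if $\lambda_j\ge\delta^2$ on the support of $\alpha$, and at least $1/2$ otherwise. Therefore
\begin{equation}\label{energy}
\sum_\alpha a_\alpha^2\min(1,w(\alpha))\lesssim\delta^{2\beta}.
\end{equation}

\textbf{(2) Smoothing.} Let $M$ be the Mehler operator with correlation $e^{-\delta^2/\lambda_j}$ in coordinate $j$. It is a contraction of $L^2(\mu)$ and of $L^\infty(\mu)$, and $MH_\alpha=e^{-w(\alpha)}H_\alpha$. Let
\[
B(y)=\sum_{k=m}^{2m}\binom{2m}ky^k(1-y)^{2m-k}=y^mB_0(y).
\]
The absolute values of the coefficients of $B_0$ add up to at most $9^m$. Markov's inequality for the binomial law gives $0\le1-B(y)\le2(1-y)$ on $[0,1]$.

Let $\mathcal S$ be the family of index sets $S$ with $\delta^2\sum_{j\in S}1/\lambda_j\le1$, and let $P_U$ be conditional expectation given $\xi_U$. The orthogonal projection onto the span of the $H_\alpha$ whose support belongs to $\mathcal S$ is $\Pi=\sum_{S\in\mathcal S}\sum_{U\subset S}(-1)^{\#(S\setminus U)}P_U$. All other $\alpha$ have $w(\alpha)>1$. By (\ref{energy}), $f=\Pi B(M)\eta^*$ satisfies $\|f-\eta^*\|_\mu\lesssim\delta^\beta$. Since the operators commute,
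\begin{equation}\label{sum}
f=\sum_{S\in\mathcal S}\sum_{U\subset S}(-1)^{\#(S\setminus U)}M^mg_U,\qquad g_U=P_UB_0(M)\eta^*,\qquad|g_U|\le9^m .
\end{equation}

The correlations of $M^m$ are $b_j=\exp(-m^{-2s}/\lambda_j)\le\exp(-c(j/m)^{2s})$, by Lemma \ref{spectral}(a). Comparison with integrals gives
\[
\sum_jb_j\lesssim m,\qquad-\sum_j\log(1-b_j^2)\lesssim m .
\]
Every $S\in\mathcal S$ has $\prod_{j\in S}b_j\ge e^{-m}$, so $\#\mathcal S\le e^m\prod_j(1+b_j)\le e^{Cm}$. Also $(\#S)^{2s+1}\lesssim\sum_{j\in S}j^{2s}\lesssim m^{2s+1}$. Hence (\ref{sum}) has at most $e^{Cm}$ terms, and in each of them $\#U\lesssim m$ and $\kappa_U=\prod_{j\in U}(1-b_j^2)^{-1/2}\le e^{Cm}$.

\textbf{(3) Frequencies.} Let $y,u$ be independent standard normal vectors in $\mathbb R^U$. Writing the Gaussian transition density as a characteristic function, we get
\begin{gather*}
M^mg_U(\xi)=\kappa_U\,\E_y\big(g_U(y)e^{|y|^2/2}\,k(\xi,y)\big),\\
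k(\xi,y)=\E_u\exp\Big(\ii\sum_{j\in U}u_j\frac{b_j\xi_j-y_j}{(1-b_j^2)^{1/2}}\Big).
\end{gather*}
Recall that $\Prob(|y|^2>Dm)\le2^{\#U/2}e^{-Dm/4}$. First replace $g_U(y)$ by $g_U(y)\ind_{\{|y|^2\le D_1m\}}$. As $M^m$ is a contraction, a large constant $D_1$ makes the total change in (\ref{sum}) at most $e^{-m}$ in $L^2(\mu)$. The factor multiplying $k$ is now bounded by $\Lambda_U=9^m\kappa_Ue^{D_1m/2}\le e^{Cm}$.

Next insert $\ind_{\{|u|^2\le D_2m\}}$ in the definition of $k$, and replace $\E_u$ by an average over $\lceil e^{D_2m}\rceil$ independent copies of $u$. For some realization, which does not depend on $\eta$, this changes $k$ by at most $\Prob(|u|^2>D_2m)+e^{-D_2m/2}$ in the $L^2$ norm for independent $\xi$ and $y$. The corresponding term changes by at most $\Lambda_U$ times this amount. For a large constant $D_2$, the total change is again at most $e^{-m}$.

Each term has become a combination of functions $\chi_\phi$, with coefficients of total modulus at most $\Lambda_U$, where $\phi=\sum_{j\in U}u_jb_j(1-b_j^2)^{-1/2}h_j/\lambda_j$. Since $b_j^{-2}-1\ge2m^{-2s}/\lambda_j$,
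\[
\|\phi\|_\pi^2=\sum_{j\in U}\frac{u_j^2}{\lambda_j(b_j^{-2}-1)}\le D_2m^{2s+1}.
\]
Let $\Phi_m$ consist of all these frequencies. As $e^{-m}\lesssim\delta^\beta$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unbiased}]
In the common design take
\[
G_\phi=\exp\Big(\frac{\ii}p\sum_j\phi(t_j)Z_j+\frac{\tau^2\|\phi\|_\pi^2}{2p}\Big).
\]
It is conditionally unbiased and $|G_\phi|^2\le e^v$.

In the independent design we combine three known devices. We use an interpolant as a control variate \cite{Bakhvalov}, estimate the exponential of an integral by products of random evaluations \cite{Wagner,BPRF}, and cancel Gaussian errors by adding imaginary noise \cite{Stefanski}. The first $\lceil p/2\rceil$ points, called \emph{pilot points}, serve for the interpolation.

\textbf{(1) The partition.} For an interval $I$ put $x_I=m|I|$ and $y_I=x_I+m^{-2s}\int_I\phi^2$, with $\phi=0$ outside $[0,1]$. If $\tau>0$, divide $[0,1]$ into $m$ equal cells. If $\tau=0$, divide it into $m$ cells on which $x_I^{2s-1}y_I$ takes a common value $\vartheta$. To see that this is possible, lay $m$ consecutive intervals with a given value $\vartheta$, starting at $0$. Their last endpoint moves continuously from $0$ to $\infty$ as $\vartheta$ does.

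In this second case $\sum x_I=m$, $\sum y_I\le2m$ and $x_I\le y_I$. H\"older's inequality applied to $m\vartheta^{1/(2s)}=\sum x_I^{1-1/(2s)}y_I^{1/(2s)}$ gives $1\le\vartheta\le2$. It follows that $x_I^{2s}\le2$, that $(2s-1)\log(1/x_I)\le\log y_I\le y_I$, and that
\begin{equation}\label{balanced}
|I|^{2s-1}\int_I\phi^2\le2m\qquad(\tau=0).
\end{equation}
In both cases, therefore,
\begin{equation}\label{cells}
|I|\le2/m,\qquad\sum_I\log(1+1/x_I)\lesssim m .
\end{equation}

\textbf{(2) The pilot event.} Let $a_I=p|I|/(4(2r-1))$ and $q_I=\lceil a_I/2\rceil$. Let $\mathcal E$ be the event that each window of each cell $I$ contains at least $q_I$ pilot points. If the number of pilot points were Poisson with mean $p/4$, the window counts would be independent Poisson variables with means $a_I$. By the Paley--Zygmund inequality, each would reach $q_I$ with probability at least $1/(4(1+1/a_I))$. Since $\mathcal E$ is preserved by adding points, (\ref{cells}) gives
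\[
\Prob(\mathcal E)\ge\prod_I\big(4(1+1/a_I)\big)^{-r}-\Prob\big(\mathrm{Poisson}(p/4)>p/2\big)\ge e^{-Cm}-e^{-cp}\ge\tfrac12e^{-Cm},
\]
if $C_2$ is large enough.

\textbf{(3) The statistic.} On $\mathcal E$, use the first $q_I$ pilot points of each window of $I$ to form $q_I$ disjoint sets of nodes as in Lemma \ref{interp}. On $I$, let $Q$ be the average of the $q_I$ interpolation operators. Apply $Q$ to the values $Z_j+\ii\tau\nu_j'$, where the $\nu_j'$ are auxiliary independent standard normal variables. The result is $\widetilde X=QX+\Gamma$, where $\Gamma$ is the contribution of $\tau(\nu_j+\ii\nu_j')$.

Let $K=Dm$, with $D$ an integer constant chosen in step (4), and take $C_2\ge2D$. Among the other points choose $K$ disjoint blocks $J_1,\dots,J_K$ of $q=\lfloor p/(2K)\rfloor\gtrsim p/m$ indices. Set
\[
U_l=\frac1q\sum_{j\in J_l}\phi(T_j)\big(Z_j-\widetilde X(T_j)\big),\qquad
G=\frac{\ind_{\mathcal E}}{\Prob(\mathcal E)}\,e^{\ii\int\phi\widetilde X}\sum_{k=0}^K\frac{\ii^k}{k!}U_1\cdots U_k .
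\]
We take for $G_\phi$ the average of $G$ over $\nu'$. By Jensen's inequality it suffices to prove both bounds for $G$.

For the rest of the proof we condition on pilot times in $\mathcal E$, and all bounds are uniform in them. Put $R=X-QX$ and $\zeta=\int\phi\Gamma$. By Lemma \ref{interp} and (\ref{cells}), $\|h-Qh\|\lesssim m^{-s}\|h\|_\HH$. With (\ref{variance}) and Lemma \ref{interp} again, we obtain, for $t\in I$,
\begin{equation}\label{pilot}
\E\ip\phi R^2\lesssim m,\qquad\E R(t)^2\lesssim|I|^{2s-1},\qquad\E|\Gamma(t)|^2\lesssim\frac{\tau^2}{q_I}\lesssim\frac{\tau^2}{p|I|}.
\end{equation}
The noises in different cells are independent, so the Cauchy--Schwarz inequality in each cell gives $\E|\zeta|^2\lesssim\tau^2\|\phi\|^2/p\le v$.

\textbf{(4) The bias.} Given $X$ and $\widetilde X$, the $U_l$ are independent with mean $\int\phi(X-\widetilde X)$. Thus the conditional mean of $\Prob(\mathcal E)G$ is $F(\ip\phi{QX}+\zeta)$, where
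\[
F(z)=e^{\ii z}\sum_{k=0}^K\frac{\ii^k(\ip\phi X-z)^k}{k!}.
\]
The function $F$ is entire of exponential type, and $\zeta$ is a rotation invariant complex normal variable independent of $X$. By the mean value property, averaging over $\zeta$ gives $F(\ip\phi{QX})$. This differs from $\chi_\phi(X)$ by at most $|\ip\phi R|^{K+1}/(K+1)!$. By (\ref{pilot}), the mean square of the last quantity is at most $(Cm/(K+1))^{K+1}$, which is at most $e^{-2m}$ if $D$ is large. Averaging over the pilot times, given $\mathcal E$, proves the first bound.

\textbf{(5) The second moment.} Given $X$ and $\widetilde X$, the second moment of $U_l$ is at most $W^2$, where
\[
W=|\ip\phi R-\zeta|+q^{-1/2}\tau\|\phi\|+q^{-1/2}\|\phi(R-\Gamma)\|=W_1+W_2+W_3 .
\]
Write $\|W\|_k=(\E W^k)^{1/k}$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\Prob(\mathcal E)^2\,\E|G|^2\le\E\Big(e^{-2\operatorname{Im}\zeta}\Big(\sum_{k=0}^K\frac{W^k}{k!}\Big)^2\Big)\le e^{Cv}\exp(2\|W\|_{4K}).
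\]
By step (2), it remains to show that $\|W\|_{4K}\lesssim m+v$. From (\ref{moments}) and (\ref{pilot}) we have $\|W_1\|_{4K}\lesssim\sqrt{m(m+v)}$, and clearly $W_2\lesssim\sqrt{mv}$.

If $\tau=0$, then $\Gamma=0$. By (\ref{balanced}) and (\ref{pilot}), $\E\|\phi R\|^2\lesssim m^2$. By (\ref{variance}), the largest covariance eigenvalue of $\phi R$ is
\[
\sup_{\|h\|_\HH\le1}\|\phi(h-Qh)\|^2\lesssim\max_I|I|^{2s-1}\int_I\phi^2\le2m .
\]
The first inequality in (\ref{moments}) now gives $\|W_3\|_{4K}\lesssim m$.

If $\tau>0$, then $|I|=1/m$ and (\ref{pilot}) gives $\E\|\phi(R-\Gamma)\|^2\lesssim m(m+v)$. Since $s\ge1$, we have $1/q\lesssim m/p=v\tau^{-2}m^{-2s}\lesssim v/m^2$. The second inequality in (\ref{moments}) gives $\|W_3\|_{4K}\lesssim\sqrt{v(m+v)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
If $m=0$, then $\rho_{n,p}>c_0$ and the bound is trivial. Let $m\ge1$ and $v=\tau^2m^{2s+1}/p$. Taking $c_0$ small makes $(m+v)/\log n$ as small as we wish. It does the same for $m/p$ in the independent design, and ensures $m^{2s+1}\le p^{2s}$ in the common one. Hence Proposition \ref{jackson} applies. Proposition \ref{unbiased} applies with $m'=\lceil2C_1+1\rceil m$ to all frequencies in $\Psi$ and $\Psi-\Psi$, since $4C_1m^{2s+1}\le(m')^{2s+1}$.

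Let $a(\phi)=\E\chi_\phi(X)$ and $b(\phi)=\E(Y\chi_\phi(X))$. Let $\Delta$ be the largest of the errors $|\widehat a-a|$ and $|\widehat b-b|$ occurring in (\ref{criterion}). Given $X$, the variables $Y$ and $G_\phi$ are independent. Therefore $\E G_\phi$ and $\E(YG_\phi)$ are within $e^{-m'}$ of $a(\phi)$ and $b(\phi)$, and both variables have second moment at most $e^{C(m+v)}$. Truncation changes their means by at most $n^{-1/4}e^{C(m+v)}$. By Hoeffding's inequality, the expected maximal deviation of the truncated averages from their means is at most $Cn^{-1/4}(\log(2\#\Psi))^{1/2}$. With (\ref{net}) we get, for $c_0$ small,
\[
e^{2C_1m}\,\E\Delta\le e^{-m}+n^{-1/4}e^{C(m+v)}\lesssim e^{-m}.
\]

With $a,b$ in place of $\widehat a,\widehat b$, the criterion (\ref{criterion}) equals $\|\sum c_\psi\chi_\psi-\eta\|_\mu^2-\|\eta\|_\mu^2$. On the admissible coefficients the two criteria differ by at most $3e^{2C_1m}\Delta$. Consequently
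\[
\E\|\etahat_{n,p}-\eta\|_\mu^2\le\min_c\Big\|\sum_\psi c_\psi\chi_\psi-\eta\Big\|_\mu^2+6e^{2C_1m}\E\Delta .
\]
By Proposition \ref{jackson} and (\ref{net}), the minimum is at most $Cm^{-\beta(2s+1)}+2e^{-2m}$. The theorem follows because $m^{-(2s+1)}\asymp\rho_{n,p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to obtain each term of the rates separately. Let $\theta(u)=\frac12\operatorname{sign}(u)\min(|u|,1)^\beta$. This function is odd, and $\theta\circ g\in\F$ whenever $g$ is $1$-Lipschitz. Given $N$, let $\xi(x)=(\ip{\phi_j}x)_{j\le N}$, with the $\phi_j$ of G2. This map is $AN^s$-Lipschitz. With $\xi=\xi(X)$, write
\begin{equation}\label{split}
X=X'+\sum_{j=1}^N\xi_j\psi_j,\qquad\psi_j(t)=\E(\xi_jX(t)),
\end{equation}
where $X'$ is independent of $\xi$. If $N$ is a multiple of $10$, Lemma \ref{code} gives functions
\[
\eta^\sigma(x)=\theta\big(g^\sigma(\xi(x))/(2AN^s)\big)\in\F,\qquad\|\eta^\sigma\|_\mu^2\gtrsim N^{-\beta(2s+1)},
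\]
whose norm does not depend on $\sigma$.

We will also use that $\|\etahat-\eta\|_\mu^2+\|\etahat+\eta\|_\mu^2\ge2\|\eta\|_\mu^2$. Thus the maximal risk is at least $\|\eta\|_\mu^2/2$ whenever the laws of the data under $\eta$ and $-\eta$ are within a factor $2$ of each other.

\textbf{(1) The term $(\log n)^{-\beta(2s+1)}$.} Reveal the whole curves. Take $N\asymp\log n$ with $2^{N/2}\ge2n$, and draw the signs $\sigma(\omega)$ independently and uniformly. Each $V_\omega$ contains none of the $\xi(X_i)$ with probability at least $1/2$, and in that case $\sigma(\omega)$ is still uniform given the data. Summing over $\omega$, the Bayes risk is at least $\|\eta^\sigma\|_\mu^2/2$. This step does not use (G2.2).

\textbf{(2) The term $p^{-\beta(2s+1)}$.} Take $N=10p$ and $\eta=\pm\eta^{\sigma_0}$. Reveal all the $X_i'$. By (\ref{split}) and (G2.2), a measurement of the $i$th curve then involves at most one coordinate of $\xi(X_i)$. Fix sets $S_1,\dots,S_n$ of size at most $p$, and consider the event that these are exactly the coordinates involved during the experiment. The indicator of this event, and the data on it, are functions of $(Y_i,X_i',\xi(X_i)_{S_i})_{i\le n}$, the measurement noises and the randomization of the design. By Lemma \ref{code}(c), the joint law of these variables is the same for both signs. Summing over $S_1,\dots,S_n$ shows that the data have the same law.

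\textbf{(3) The term $(p\log n)^{-\beta}$, for $\tau>0$.} This is the oscillation argument familiar from errors-in-variables regression \cite{FT}. Take $N=1$, $\gamma^2=Dp\log n$ with $D$ a large constant, and $\eta(x)=\pm f(\gamma\xi(x))$, where $f(u)=\theta(\sin u/(A\gamma))$. Then $\eta\in\F$ and $\|\eta\|_\mu^2\gtrsim\gamma^{-2\beta}$.

Condition on the $X_i'$ and on the randomization of the design. If $\varphi$ is the standard normal density, the likelihood is proportional to
\[
\prod_{i=1}^n\int\varphi\big(Y_i\mp f(\gamma u)\big)\,\varphi(u)\prod_{j=1}^p\varphi\Big(\frac{Z_{ij}-X_i'(T_{ij})-u\psi_1(T_{ij})}\tau\Big)\,du .
\]
In each integrand, the factors after the first form a multiple of a normal density in $u$. Its variance is at least $(1+p\sup\psi_1^2/\tau^2)^{-1}\ge c/p$. Under this normal law, $\gamma u$ modulo $2\pi$ has a density, relative to the uniform law, that differs from $1$ by at most
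\[
2\sum_{k\ge1}e^{-ck^2\gamma^2/(2p)}\le\frac1{8n}.
\]
The first factor is positive and periodic, with the same mean over a period for both signs. So the likelihood ratio and its inverse are at most $((8n+1)/(8n-1))^n<2$. Steps (1)--(3) prove (a).

\textbf{(4) The term $p^{-2s\beta}$ in (b).} Take $N=p+1$. By (G2.2), some $\xi_j$ is independent of the values of $X$ at the $p$ given points. The functions $\pm\theta(\xi_j(x)/(AN^s))$ belong to $\F$, give the same law of the data, and have squared norm at least $cp^{-2s\beta}$. Together with steps (1) and (3), this proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}]
Let $X^0$ vanish on $[0,1/2]$ and be an $(s-1)$-fold integrated Brownian motion started at time $1/2$ on the rest of the interval. As in Appendix A, it satisfies G1 and G2, with functionals supported in $[1/2,1]$. Let $\Phi_m$ be the sets of Proposition \ref{jackson} for $X^0$ and Lebesgue measure. By construction their elements vanish on $[0,1/2]$. List the elements of $\Phi_m\cup(\Phi_m-\Phi_m)$, for $m=1,2,\dots$ in turn, as $\phi_1,\phi_2,\dots$. Those of stage $m$ have index at most $e^{Cm}$.

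Let $I_k=(1/(k+2),1/(k+1))$. Choose smooth functions $\psi_k$, positive on $I_k$ and zero elsewhere, with $\sum_k\|\phi_k\|\,\|\psi_k\|_{H^s}\le1$. Put
\[
Jx=x+\sum_k\ip{\phi_k}x\psi_k,\qquad X=JX^0 .
\]
The operator $J$ has norm at most $2$ on $L^2$ and on $H^s$, so $X$ satisfies G1. Since $X=X^0$ on $[1/2,1]$, it also satisfies (G2.1). Step (1) of the previous proof gives the lower bound.

For the upper bound, note that $\frac12\eta\circ J\in\F$ and $\chi_{\phi_k}(X)=\chi_{\phi_k}(X^0)$. So the conclusion of Proposition \ref{jackson} holds for $X$, with the same $\Phi_m$ and with coefficient bound $2e^{C_1m}$. On $I_k$ we have $X(t)=\ip{\phi_k}X\psi_k(t)$. Hence the statistic
\[
G_{\phi_k}=|I_k|^{-1}\,\ind_{\{T_1\in I_k\}}\exp\big(\ii Z_1/\psi_k(T_1)\big)
\]
has conditional mean $\chi_{\phi_k}(X)$, and at stage $m$ its second moment is $|I_k|^{-1}\le e^{Cm}$. The proof of Theorem \ref{upper} now applies with these statistics, $\Psi=\Phi_m$, the doubled coefficient bound and $m=\lfloor c\log n\rfloor$.
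\end{proof}

\end{document}
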